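# A Sharp Conditioning Treatment of Deep Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Awasthi and Kale showed that in an infinitely wide random network with a normalized activation, depth drives the condition number of the top layer kernel matrix to 1. We determine the depth and the width that good conditioning requires for Lipschitz activations. For $n$ inputs with separation $\delta$, width $(1+\epsilon)n$ gives a condition number bounded independently of $n$ and $\delta$. The worst-case depth has a sharp threshold at
$$L_*=\frac{\log(1/\delta)}{\log\chi}+\frac{\log n}{-\log(1-\mu)},$$
where $\mu$ is the coefficient of non-linearity and $\chi$ is the mean square derivative of the activation. Beyond this depth we find the limiting condition number for networks that rescale each layer to unit length, and for tanh-like networks without rescaling. It depends only on $\mu$ and the ratio of sample size to width.

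## 1 Introduction

The speed of gradient descent on a wide neural network is governed by the conditioning of its kernel matrices. Raw data can be very badly conditioned, because inputs may be nearly parallel and may outnumber the dimension. Agarwal, Awasthi and Kale (2020) found that depth repairs this. If the activation has mean zero and variance one on Gaussian inputs, then the dot products between representations of separated inputs decay exponentially with depth.

Their theorem concerns infinite width. Their transfer of it to finite networks needs width exponential in the depth, which is polynomial in $n/\delta$ at the depth they use. They pose the analysis of low width as an open question.

In this paper we answer that question for the top layer kernel. There are two obstacles. First, a layer of width $m$ perturbs a typical dot product by about $m^{-1/2}$, which may be far larger than $\delta$. Second, when $m$ is proportional to $n$, every layer adds noise of constant spectral norm, so the kernel matrix is never close to its infinite-width limit.

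### 1.1 Our contributions

1. **Exponential decay at finite width.** Dot products decay at the optimal rate $1-\mu$ down to a noise floor that depends on neither the depth nor $\delta$ (Theorem 1).

2. **Optimal width and the limiting condition number.** Any width $(1+\epsilon)n$ gives a bounded condition number, whereas the kernel matrix is singular for $m<n$. We identify the limits of the extreme eigenvalues and bound them in closed form (Theorem 2 and Proposition 3).

3. **Optimal depth.** Depth $(1+\epsilon)L_*$ suffices for every separated data set. At depth $(1-\epsilon)L_*$ the condition number can be a positive power of $n$, however wide the network is (Theorem 4).

4. **Fast training.** Gradient descent on the top layer converges at a rate independent of $n$ and $\delta$, already at width $(1+\epsilon)n$ (Corollary 5).

### 1.2 Related work

At infinite width, results related to those of Agarwal et al. were obtained independently by Xiao et al. (2020) and Panigrahi et al. (2020). Joudaki et al. (2023a) and Joudaki and Hofmann (2024) improved the rate: for a correlation $\rho$, each layer contracts $|\rho|/(1-|\rho|)$ by the factor $1/(1+\mu)$. To leading order, the resulting conditions for a bounded condition number are as follows.

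| | Depth | Width |
|---|---|---|
| Agarwal et al. | $\frac{\log(1/\delta)}{\log(1+\mu/2)}+\frac{\log n}{-\log(1-\mu/2)}$ | infinite, or exponential in the depth |
| Joudaki and Hofmann | $\frac{\log(1/\delta)+\log n}{\log(1+\mu)}$ | infinite |
| This paper | $L_*$ | $(1+\epsilon)n$ |

For the centered ReLU, the coefficients of $\log(1/\delta)$ and $\log n$ in the three rows are $(7.99,6.99)$, $(4.23,4.23)$ and $(2.61,3.23)$. The numbers $\chi$ and $1-\mu$ are the slopes of the correlation map at $1$ and $0$. Their role as local rates at infinite width goes back to Poole et al. (2016) and Schoenholz et al. (2017).

At finite width, Daneshmand et al. (2021) study linear networks with batch normalization. Joudaki et al. (2023b) allow non-linear activations, but assume geometric ergodicity and width of order $n^2$.

The closest results at proportional width are those of Fan and Wang (2020) and Wang, Wu and Fan (2024). The first paper shows that a layer acts on the limiting spectrum by an affine map followed by the Marchenko–Pastur map. The second locates the outlying eigenvalues, assuming that the second Hermite coefficient of the activation vanishes. Both fix the depth and require nearly orthogonal inputs with a Gram matrix of bounded norm. Our limiting law is the fixed point of their recursion. We reach it from arbitrary separated inputs and control the extreme eigenvalues as the depth grows.

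The second Hermite coefficient can create outliers (Benigni and Péché, 2022; see also Cranston et al., 2026). We show that it creates none in deep rescaled networks with $\lim n/m<1$.

Our one-layer eigenvalue bound adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), and uses the regularity shifts of Chafaï and Tikhomirov (2018). Fixed-point equations like ours arise for matrix perpetuities (Gautié et al., 2021; Kołodziejek and Szpojankowski, 2026). The inverse Wishart law found by Gautié et al. suggested one of the comparisons in Proposition 3.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The entrywise square of a matrix $E$ is $E^{\odot2}$.

**Assumption 1.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors with $|x_i\cdot x_j|\le1-\delta$ for $i\ne j$, where $0<\delta\le1/2$.

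Each layer has width $m$, and the weight matrices $W_l$ have independent standard normal entries. Starting from $x_i^0=x_i$, the *plain* and *projected* networks are defined respectively by
$$x_i^{l}=\frac{\sigma(W_lx_i^{l-1})}{\sqrt m}\qquad\text{and}\qquad x_i^{l}=\frac{\sigma(W_lx_i^{l-1})}{\|\sigma(W_lx_i^{l-1})\|}.$$
If the last denominator vanishes, we use any fixed unit vector. Both architectures appear in Agarwal et al., and they have the same infinite-width kernel. The kernel matrix at depth $l$ is $K_l=(x_i^l\cdot x_j^l)_{i,j}$.

Let $Z\sim\mathcal N(0,1)$, and expand $\sigma=\sum_ka_kh_k$ in the orthonormal Hermite polynomials. Put
$$\beta=a_1^2,\qquad \mu=1-\beta,\qquad \chi=\mathbb E\,\sigma'(Z)^2=\sum_kka_k^2,\qquad V(q)=\mathbb E\,\sigma(\sqrt qZ)^2 .$$

**Assumption 2.** The activation is Lipschitz, with $\mathbb E\sigma(Z)=0$, $\mathbb E\sigma(Z)^2=1$ and $0<\mu<1$. For the plain network we also require $|V'(1)|<1$.

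Assumption 2 is in force throughout. It implies $\chi\ge1+\mu$. The condition $\mu<1$ holds for every monotone activation.

The condition on $V$ says that unit length is stable. It holds for non-linear odd increasing activations that are concave on $\mathbb R^+$, because $V'(1)=\mathbb E[Z\sigma(Z)\sigma'(Z)]$. It also holds for the NormReLU of Agarwal et al., for which $V'(1)\approx0.84$.

Some regularity is needed for the width to be independent of $\delta$. With the sign activation, two inputs with dot product $1-\delta$ merge in the first layer with probability $1-O(m\sqrt\delta)$.

Constants $c,C>0$ may depend on $\sigma$ and on parameters declared fixed. They never depend on $n,m,d,L,\delta$ or the data.

## 3 Main results on conditioning of kernel matrices

The results apply to both architectures unless stated otherwise.

### 3.1 Exponential decay at finite width

**Theorem 1.** Fix $\chi_1\in(1,\chi)$ and let $L_0=\log(1/\delta)/\log\chi_1$. There is a constant $C$ with the following property. Suppose Assumption 1 holds, $t\ge\log(2n)$ and $m\ge Ct$. Then, with probability at least $1-e^{-t}-Le^{-m/C}$:

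1. $\|K_L-I\|_{\max}\le C\beta^{L-L_0}+C\sqrt{t/m}$.
2. If also $t\ge\log m$, then $\|K_L-I\|\le C(n\beta^{L-L_0}+\zeta+\zeta^2)$, where $\zeta=t\sqrt{n/m}$.

The proof is in Appendix A. Letting $m\to\infty$ gives the main theorem of Agarwal et al. for these activations, up to a constant factor, with the rates $1+\mu/2$ and $1-\mu/2$ replaced by $\chi_1$ and $1-\mu$.

### 3.2 The condition number at linear width

For a compactly supported probability measure $\pi$ on $[0,\infty)$, let $T_\pi(z)=\int\frac{x}{z-x}\,d\pi(x)$. The Marchenko–Pastur map with ratio $\gamma$ sends $\pi$ to the compactly supported law $\nu=\mathrm{MP}_\gamma(\pi)$ determined by
$$T_\nu(z)=T_\pi\Big(\frac{z}{1+\gamma T_\nu(z)}\Big)\quad\text{for large }z.\tag{1}$$
Write $\mu+\beta\nu$ for the image of $\nu$ under $x\mapsto\mu+\beta x$. Appendix B shows that, for $0<\gamma<1$, the equation
$$\nu=\mathrm{MP}_\gamma(\mu+\beta\nu)\tag{2}$$
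has a unique compactly supported solution. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest points of its support. They depend only on $\gamma$ and $\mu$.

**Theorem 2.** Fix $\epsilon>0$. Let $n\to\infty$ with $n/m\to\gamma\in(0,1)$, and let the data, $d$, $\delta$ and $L$ vary with $n$. Suppose that Assumption 1 holds, $L\ge(1+\epsilon)L_*$ and $\log L=o(m)$. Then:

1. The empirical spectral distribution of $K_L$ tends to $\nu$, and $\lambda_{\min}(K_L)\to\lambda_->0$, both in probability. Moreover $\kappa(K_L)\le C$ with probability tending to one.
2. If the network is projected, or if $a_2=0$ (as for every odd activation), then $\lambda_{\max}(K_L)\to\lambda_+$ in probability. Hence $\kappa(K_L)\to\lambda_+/\lambda_-$.

The proof is in Appendix C. The hypotheses allow separations as small as $\exp(-e^{o(m)})$.

**Proposition 3.** Let $s=\gamma/(1-\beta^2)$. For either choice of sign,
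$$\big(\sqrt{1+s-\gamma}\pm\sqrt s\big)^2\le\lambda_\pm\le\big(\sqrt{1+s}\pm\sqrt s\big)^2 .$$

In particular, $\lambda_+/\lambda_-=1+4\sqrt s+O(s)$ as $s\to0$. In the setting of part 2, a limiting condition number $1+\eta$ therefore corresponds to
$$\frac mn=\frac{16+o(1)}{\mu(2-\mu)\,\eta^2}\qquad(\eta\to0).$$

### 3.3 Optimality of the depth

**Theorem 4.** Fix $\epsilon\in(0,1)$. Suppose that the inputs are unit vectors with $x_i\cdot x_j=1-\delta\ge1/2$ for all $i\ne j$, and that $m\ge C\log(2n)$. If $L\le(1-\epsilon)L_*$, then $\kappa(K_L)\ge c\,n^{\epsilon/2}$ with probability at least $1-Le^{-m/C}$.

The proof is in Appendix A. Such data exist whenever $d\ge n$, and they have $\lambda_{\min}(K_0)=\delta$. So the threshold is unchanged under the stronger assumption $\lambda_{\min}(K_0)\ge\delta$, which Agarwal et al. also consider.

## 4 Implications for optimization

Freeze the hidden layers and train the top layer on the loss $\mathcal L(v)=\frac1n\sum_i(v\cdot x_i^L-y_i)^2$.

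**Corollary 5.** Under the hypotheses of Theorem 2, the following holds with probability tending to one. For all labels and starting points, gradient descent with step size $n/(\lambda_{\min}(K_L)+\lambda_{\max}(K_L))$ satisfies $\mathcal L(v_k)\le e^{-ck}\mathcal L(v_0)$ for all $k$.

*Proof.* A step multiplies the residual vector by $I-2K_L/(\lambda_{\min}+\lambda_{\max})$. This matrix has norm $(\kappa-1)/(\kappa+1)$, and $\kappa\le C$ by Theorem 2. ∎

The corresponding result of Agarwal et al. uses width $\mathrm{poly}(n,1/\delta)$.

## 5 Conclusions and Future Directions

Depth conditions arbitrary separated data as soon as the width exceeds the sample size by a constant factor, and the worst-case depth needed is $(1+o(1))L_*$. Three questions remain. For plain networks with $a_2\ne0$, we bound the largest eigenvalue but do not find its limit. We do not treat activations outside Assumption 2. Finally, we leave open the corresponding thresholds for the neural tangent kernel.

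## Appendix A. Conditioning Analysis

We use the Hoeffding, Bernstein and Gaussian concentration inequalities (Vershynin, 2018), the Gaussian Poincaré inequality, and the matrix Bernstein inequality (Tropp, 2012).

### A.1 One layer

Condition on $K=K_l$, and use primes for depth $l+1$. Put $q_i=K_{ii}$, $\rho_{ij}=K_{ij}/\sqrt{q_iq_j}$ and $b=\max_i|q_i-1|$. Suppose that $b\le1/2$.

Let $g=\sigma(K^{1/2}\xi)$ with $\xi\sim\mathcal N(0,I_n)$. The next layer consists of $m$ independent copies $g^{(r)}$ of $g$. Define
$$\hat K=\frac1m\sum_rg^{(r)}g^{(r)\top},\qquad\Sigma=\mathbb E\,gg^\top,\qquad N=\hat K-\Sigma .$$
In the plain network $K'=\hat K$. In the projected network $K'=D^{-1/2}\hat KD^{-1/2}$, where $D$ is the diagonal of $\hat K$. The coordinates of $g$ are subgaussian, so
$$\Pr[|N_{ij}|>\eta]\le2e^{-cm\eta^2}\qquad(0<\eta\le1).\tag{3}$$

The functions $V(q)$ and $a_k(q)=\mathbb E\,\sigma(\sqrt qZ)h_k(Z)$ are smooth for $q>0$, and $a_0'(1)=a_2/\sqrt2$. Mehler's formula gives
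$$\Sigma_{ij}=\sum_{k\ge0}a_k(q_i)a_k(q_j)\rho_{ij}^k.\tag{4}$$
For the plain network, fix $\alpha<1$ such that $|V'|\le\alpha$ near $1$.

The first lemma shows that the noise in a small angle is multiplicative. This is what removes $\delta$ from the width.

**Lemma 6 (Angle growth lemma).** Fix $\chi_1\in(1,\chi)$. There is $\eta_0\in(0,1/2)$ such that, if $b\le\eta_0$ and $0<1-\rho_{ij}^2\le\eta_0$, then
$$1-\rho_{ij}'^{\,2}\ge\chi_1(1-\rho_{ij}^2)$$
with probability at least $1-Ce^{-cm}$.

*Proof.* Write $\rho=\rho_{ij}$ and $\vartheta=\sqrt{1-\rho^2}$. The two pre-activation vectors are $\sqrt{q_i}X$ and $\sqrt{q_j}(\rho X+\vartheta Y)$, with $X,Y$ independent standard Gaussians in $\mathbb R^m$. Let $f=\sigma(\sqrt{q_j}(\rho X+\vartheta Y))$, and let $P$ project onto the orthogonal complement of $\sigma(\sqrt{q_i}X)$. Then $1-\rho'^{\,2}=\|Pf\|^2/\|f\|^2$.

Given $X$, the coordinates of $f$ are independent, with variances $v(X_r)\le C\vartheta^2$. Since $I-P$ has rank at most one,
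$$\mathbb E[\|Pf\|^2\mid X]\ge\sum_rP_{rr}v(X_r)\ge\sum_rv(X_r)-C\vartheta^2 .$$
Fix $\bar\chi\in(\chi_1,\chi)$. If $k_0$ is large and then $\eta_0$ is small,
$$\mathbb E\,v(X_r)=\sum_{k\ge1}a_k(q_j)^2(1-\rho^{2k})\ge\vartheta^2\sum_{k\le k_0}k\,a_k(q_j)^2(1-\eta_0)^{k-1}\ge\bar\chi\vartheta^2.$$

For fixed $\eta>0$, each of the following fails with probability at most $Ce^{-cm}$.

- $\sum_rv(X_r)\ge(\bar\chi-\eta)m\vartheta^2$, by Hoeffding's inequality for the bounded variables $v(X_r)/\vartheta^2$.
- $\|Pf\|\ge\mathbb E[\|Pf\|^2\mid X]^{1/2}-C\vartheta-\eta\vartheta\sqrt m$, because $\|Pf\|$ is $C\vartheta$-Lipschitz in $Y$.
- $\|f\|^2\le m(V(q_j)+\eta)$, by (3).

For small $\eta,\eta_0$ and large $m$, these imply the claim. Bounded $m$ is covered by enlarging $C$. ∎

**Lemma 7.** Let $E$ be the off-diagonal part of $K$, let $\varrho=\|K-I\|_{\max}$, and let $w_i=a_0(q_i)$. Then
$$\|\Sigma-\mu I-\beta K-a_2^2E^{\odot2}-ww^\top\|\le C(b+b\|E\|+n\varrho^3).$$
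In particular, $\|\Sigma-I\|\le\beta\|K-I\|+C(b+n\varrho^2)$.

*Proof.* The diagonal of the difference is $O(b)$. Off the diagonal we use (4).

The term $k=0$ is $w_iw_j$. The term $k=1$ is $(BEB)_{ij}$, where $B=\mathrm{diag}(a_1(q_i)/\sqrt{q_i})$, and $\|BEB-\beta E\|\le Cb\|E\|$. The term $k=2$ is $a_2^2E_{ij}^2+O(\varrho^3)$. The remaining terms sum to $O(\varrho^3)$ by Cauchy–Schwarz.

The last claim follows from $|w_i|\le Cb$, $b\le\varrho\le 3/2$ and $\|E\|\le n\varrho$. ∎

### A.2 Proof of Theorem 1

**Part 1.** Set $\epsilon_l=\min\{\epsilon_*,A\sqrt{(t+L-l)/m}\}$, with a small constant $\epsilon_*$ and a large constant $A$. For $k\le l$ we have $\epsilon_k\le\epsilon_l\sqrt{1+l-k}$. Hence, for each fixed $a\in(0,1)$,
$$\sum_{k\le l}a^{l-k}\epsilon_k\le C_a\epsilon_l.\tag{5}$$

Call layer $l$ *good* if its noise satisfies $\|N\|_{\max}\le\epsilon_l$, and the conclusion of Lemma 6 holds for every pair meeting its hypotheses.

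Let $b_l$ be the value of $b$ at depth $l$. In the projected network $b_l=0$. In the plain network, $b_l\le\alpha b_{l-1}+\epsilon_l$ as long as the layers are good. So $b_l\le C\epsilon_l\le\eta_0$, by (5) and the choice of $\epsilon_*$.

Summing over the first bad layer, the probability that some layer is bad is at most
$$Cn^2Le^{-cm}+\sum_{l\le L}2n^2e^{-cA^2(t+L-l)}\le Le^{-m/C}+\tfrac12e^{-t}.$$

Suppose now that all layers are good. We show that
$$\|K_l-I\|_{\max}\le C\beta^{l-L_0}+C\epsilon_l\qquad(l\le L).\tag{6}$$
This is trivial for $l\le\lceil L_0\rceil$, so assume $L>\lceil L_0\rceil$.

Fix $i\ne j$, and let $r_l$ be $|\rho_{ij}|$ at depth $l$. Since $\sigma$ is Lipschitz, $\Sigma_{ij}=\sum_ka_k^2\rho_{ij}^k+O(b)$. Therefore
$$r_l\le(\beta+\mu r_{l-1})r_{l-1}+C\epsilon_l.\tag{7}$$
As $1-r_0^2\ge\delta$, Lemma 6 gives a depth $l_0\le\lceil L_0\rceil$ with $r_{l_0}\le\sqrt{1-\eta_0}$.

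Put $\beta_0=\beta+\mu\sqrt{1-\eta_0}<1$. For small $\epsilon_*$, (7) preserves the bound $r_l\le\sqrt{1-\eta_0}$. Together with (5), it then gives $r_l\le\beta_0^{l-l_0}+C\epsilon_l$. Substituting this back into (7),
$$r_l\le(\beta+\beta_0^{l-1-l_0})r_{l-1}+C\epsilon_l .$$
The product $\prod_{j\ge0}(1+\beta_0^j/\beta)$ is finite, so another use of (5) proves (6).

**Part 2.** Let $e_l=\|K_l-I\|$ and $\bar\zeta=\zeta+\zeta^2$. On good layers $e_l\le Cn$, so again we may assume $L>\lceil L_0\rceil$.

Start at $l_1=\max\{\lceil L_0\rceil,L-\lceil A_1t\rceil\}$, where the constant $A_1$ is large enough that $n\beta^{A_1t}\le1/m$. For $l\ge l_1$ we have $\epsilon_l\le C\sqrt{t/m}$. Lemma 7 and (6) give
$$\|\Sigma-I\|\le\beta e_l+Cn\beta^{2(l-L_0)}+C\bar\zeta .$$

Replace $g$ by zero when $\|g\|_\infty>C\sqrt t$. Since $n,m\le e^t$, this changes $\Sigma$ by $O(1/m)$ in norm. It changes none of the $m$ samples, except with probability $e^{-A_2t}$, where $A_2$ can be made as large as we wish.

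The truncated matrices $gg^\top$ have norm at most $Cnt$, and their second moment has norm at most $Cnt\|\Sigma\|$. By the matrix Bernstein inequality,
$$\|N\|\le C\zeta\sqrt{\|\Sigma\|}+C\bar\zeta$$
at all of these $O(t)$ layers, except with total probability $\frac12e^{-t}$. Consequently $\hat e=\|\hat K-I\|$ satisfies $\sqrt{\hat e}\le\sqrt{\|\Sigma-I\|}+C\sqrt{\bar\zeta}$.

Projection increases $\hat e$ by at most $C\sqrt{t/m}\,(1+\hat e)\le C\zeta(1+\sqrt{\hat e})$, because $\hat e\le Cn$. So in both architectures
$$\sqrt{e_{l+1}}\le\sqrt\beta\,\sqrt{e_l}+C\sqrt n\,\beta^{l-L_0}+C\sqrt{\bar\zeta}.$$
Iterating from $l_1\ge L_0$ gives $\sqrt{e_L}\le C\sqrt n\,\beta^{(L-L_0)/2}+C\sqrt{\bar\zeta}$. ∎

### A.3 Proof of Theorem 4

Let $\chi_2=\chi^{1/(1-\epsilon)}>\chi$ and $\beta_2=\beta^{(1-\epsilon/2)/(1-\epsilon)}<\beta$. As in A.2, we may assume that $b$ and $\|N\|_{\max}$ stay below any prescribed small constant. This and the estimates below fail with probability at most $Cn^2e^{-cm}\le e^{-m/C}$ per layer.

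**Angles cannot grow faster.** For a pair $i\ne j$, put $p=\sqrt{2-2\rho_{ij}}$ and $v=|q_i-q_j|$. The difference $g_i-g_j$ has subgaussian norm $O(p+v)$. Since $1-\rho^k\le k(1-\rho)$,
$$\|g_i-g_j\|_{L^2}\le p\Big(\sum_kka_k(q_i)^2\Big)^{1/2}+Cv.$$
The sum equals $q_i\mathbb E\sigma'(\sqrt{q_i}Z)^2$, which tends to $\chi$ as $q_i\to1$. We also have
$$p'^{\,2}\le\frac{\hat K_{ii}+\hat K_{jj}-2\hat K_{ij}}{(\hat K_{ii}\hat K_{jj})^{1/2}}.$$

Apply Bernstein's inequality to $(g_i-g_j)^2$ and $g_i^2-g_j^2$. For any fixed small $\eta>0$, we obtain in the plain network
$$p'\le(\sqrt\chi+\eta)p+C_0v,\qquad v'\le\alpha v+\eta(p+v),$$
with $C_0$ independent of $\eta$. In the projected network the first bound holds and $v=v'=0$, so we may take $\alpha=0$.

With $A=C_0/(1-\alpha)$ and $\eta$ small, it follows that $p'+Av'\le\sqrt{\chi_2}\,(p+Av)$. Hence $p^2\le2\delta\chi_2^l$ at depth $l$. Up to depth $L_1=\lfloor\log(1/(2\delta))/\log\chi_2\rfloor$, all correlations are therefore at least $1/2$, and $\|K_l\|\ge n/4$.

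**The top eigenvalue cannot decay faster.** Every term of (4) is a positive semidefinite matrix. So $\Sigma\succeq BKB$, and $\|\Sigma\|\ge(\beta-Cb)\|K\|$.

Let $x$ be a top unit eigenvector of $\Sigma$. The variable $x\cdot g$ is $C\sqrt{\|K\|}$-Lipschitz in $\xi$ and has second moment $\|\Sigma\|$. Its subgaussian norm is therefore $O(\sqrt{\|\Sigma\|})$, and Bernstein's inequality gives $x^\top\hat Kx\ge(1-\eta)\|\Sigma\|$. Projection changes the norm by a factor close to one, so $\|K'\|\ge\beta_2\|K\|$.

Finally, $\lambda_{\min}(K_L)\le3/2$, and
$$(L-L_1)_+\le(1-\epsilon)\frac{\log n}{\log(1/\beta)}+C.$$
Thus $\kappa(K_L)\ge\frac n6\beta_2^{(L-L_1)_+}\ge cn^{\epsilon/2}$. ∎

## Appendix B. Analysis of the Limiting Law

We use the following consequence of the support criterion of Silverstein and Choi (1995).

**Fact 8.** Let $0<\gamma<1$. Let the support of $\pi$ have extreme points $0<p_-\le p_+<\infty$, and let that of $\nu=\mathrm{MP}_\gamma(\pi)$ have extreme points $\lambda_\pm$. Put $\psi(\omega)=\omega(1+\gamma T_\pi(\omega))$. Then
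$$\lambda_+=\inf_{\omega>p_+}\psi(\omega),\qquad\lambda_-=\sup_{0<\omega<p_-}\psi(\omega)>0 .$$
Every $z>\lambda_+$ equals $\psi(\omega)$ for some $\omega>p_+$ with $\psi'(\omega)>0$ and $T_\nu(z)=T_\pi(\omega)$. The same holds for every $z<\lambda_-$, with $\omega<p_-$.

Direct differentiation gives
$$\psi'(\omega)=1-\gamma\int\frac{x^2}{(\omega-x)^2}\,d\pi(x)\le1.\tag{8}$$

### B.1 Existence and uniqueness

Let $\nu_k$ be the moments of $\nu$. Expanding (1) at infinity shows that it is equivalent to $\nu_k=\int P_k\,d\pi$ for all $k$, where
$$P_0=1,\qquad P_k(x)=x\Big(P_{k-1}(x)+\gamma\sum_{j=1}^{k-1}\nu_jP_{k-1-j}(x)\Big).\tag{9}$$
Each $P_k$ is monic of degree $k$. So the map in (2) sends the $k$th moment to $\beta^k$ times itself, plus a polynomial in the lower moments. This proves uniqueness. It also shows that all moments converge when the map is iterated from the point mass at $1$.

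The iterates have mean one. Fact 8 with $\omega=(1+\eta)p_+$ shows that a right endpoint $x$ is followed by one at most $(1+\eta)(\mu+\beta x)+1+1/\eta$. Choosing $(1+\eta)\beta<1$ keeps the supports bounded, which proves existence.

From now on $\nu$ is the fixed point and $\pi=\mu+\beta\nu$.

### B.2 A recursion for the transform

For real $z\notin[\lambda_-,\lambda_+]$, put
$$G(z)=\int\frac{d\nu(x)}{z-x},\qquad t=T_\nu(z)=zG-1,\qquad y=G/t,\qquad v=-G'/G^2-1\ge0.$$
The quantity $1/y=z-1/G$ is a weighted average of points of the support. It has derivative $-v$, and it tends to $1$ as $|z|\to\infty$. Thus $y\in[1/\lambda_+,1/\lambda_-]$, and $y$ is nondecreasing on each side of the support. It is at most $1$ on the right and at least $1$ on the left.

For any $t_1\ne0$ and $y_1>0$, define
$$z_1=\frac{1+t_1}{t_1y_1},\quad\omega=\mu+\beta z_1,\quad r=\frac{\beta}{\beta+\mu y_1},\quad t=\frac{t_1}r,\quad y=\frac{ry_1}{\beta(1+\gamma t)} .\tag{10}$$
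We use this map only when $1+\gamma t>0$. Substitution gives
$$1+t=\frac{\omega t_1y_1}{\beta},\qquad\omega(1+\gamma t)=\frac{1+t}{ty}.\tag{11}$$
Also, whenever $z_1\notin[\lambda_-,\lambda_+]$,
$$1+T_\pi(\omega)=\omega G(z_1)/\beta.\tag{12}$$

By Fact 8, (11) and (12), the pair $(t,y)$ of any point $z$ is the image under (10) of the pair $(t_1,y_1)$ of a point $z_1$ on the same side of the support. The case $z=0$ follows by continuity. Here $1+\gamma t>0$, since it equals $z/\omega$ with $\omega>0$ when $z>0$, while $t\ge-1$ when $z\le0$. As $|t_1|<|t|$, the point $z_1$ is farther from the support than $z$.

The next lemma is what rules out an outlier.

**Lemma 9.** For every $z>\lambda_+$, we have $sT_\nu(z)<1$.

*Proof.* Define
$$H_\nu(z)=\frac1t+\frac{1+t}{zT_\nu'(z)}=\frac{v}{t\,\big(v+t/(1+t)\big)}\in[0,1/t),$$
and define $H_\pi(\omega)$ in the same way. Differentiating $\log z=\log\omega+\log(1+\gamma t)$ with respect to $t$ gives
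$$H_\nu(z)=H_\pi(\omega)+\gamma\,\frac{1+t}{1+\gamma t}\ge H_\pi(\omega)+\gamma .$$

The value of $v$ for $\pi$ at $\omega$ equals its value for $\nu$ at $z_1$. Since $t_1=rt$ with $\beta\le r\le1$, the second expression for $H$ gives
$$H_\pi(\omega)\ge r^2H_\nu(z_1)\ge\beta^2H_\nu(z_1).$$
Therefore $\inf H_\nu\ge\gamma+\beta^2\inf H_\nu$, and so $s\le H_\nu(z)<1/t$. ∎

### B.3 Proof of Proposition 3

Put $Q=(1-y)/t$ and $U=Q-\gamma y-\beta^2s$, and define $Q_1,U_1$ likewise from $(t_1,y_1)$. The map (10) satisfies $Q=\gamma y+r^2Q_1$. Using $\gamma=(1-\beta^2)s$, we get
$$Q-s=r^2(Q_1-s)+s\big[(1-\beta^2)y-(1-r^2)\big],\tag{13}$$
$$U=r^2U_1+r^2s\mu^2y_1(1-y_1).\tag{14}$$

As a function of $y_1$, the quantity $1-r^2$ is concave, and it equals $(1-\beta^2)y_1$ at $y_1=0$ and $y_1=1$. So the bracket in (13) is nonpositive when $y\le y_1\le1$, and nonnegative when $y\ge y_1\ge1$.

For the pairs of $\nu$, the factor $r$ is bounded away from $1$. The functions $Q$ and $U$ are bounded, since $Q$ tends to the variance of $\nu$ at infinity. Iterating (13) and (14) gives $Q\le s$ and $U\ge0$ on the right of the support, and the reverse inequalities on the left. On both sides this says
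$$1-st\le y\le\frac{1-\beta^2st}{1+\gamma t}.\tag{15}$$

For $p\in\{\beta^2s,s\}$, let
$$F_p(t)=\frac{(1+t)(1+(s-p)t)}{t(1-pt)} .$$
The discriminant of the quadratic equation $F_p(t)=z$ shows that the two critical values of $F_p$ are $(\sqrt{1+p}\pm\sqrt s)^2$. On $(0,1/p)$, the function falls from $+\infty$ to the larger value and then rises. As $t$ decreases from $0$, it rises from $-\infty$, through $F_p(-1)=0$, to the smaller value and then falls. We call the two monotone pieces adjacent to $t=0$ the *main branches*.

Since $z=(1+t)/(ty)$, (15) and Lemma 9 give
$$F_{\beta^2s}(T_\nu(z))\le z\le F_s(T_\nu(z))\qquad\text{for }z>0,\ z\notin[\lambda_-,\lambda_+].\tag{16}$$
For $z<0$ these inequalities are reversed. This proves the lower bound on $\lambda_+$ and the upper bound on $\lambda_-$.

**Upper bound on $\lambda_+$.** Suppose it fails. Then $F_s(\bar t)=\lambda_+$ at an interior point $\bar t>0$ of a main branch. By (16) and continuity, $T_\nu<\bar t$ on $(\lambda_+,\infty)$.

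Take $t_1\in(0,\bar t)$ and $y_1=1-st_1$, so that $z_1=F_s(t_1)>\lambda_+$. Then (16) gives $T_\nu(z_1)\le t_1$, that is, $G(z_1)\le t_1y_1$.

Apply (10). Since $r$ is bounded away from $1$, we can choose $t_1$ so that $t$ slightly exceeds $\bar t$. We have $y\ge1-st$: this is immediate if $y\ge y_1$, and otherwise it follows from (13) with $Q_1=s$. By Fact 8, (11) and (12),
$$\lambda_+\le\psi(\omega)\le\omega(1+\gamma t)\le F_s(t)<\lambda_+ ,$$
a contradiction.

**Lower bound on $\lambda_-$.** Suppose it fails, and put $p=\beta^2s$. Then $F_p(\bar t)=\lambda_-$ at an interior point $\bar t\in(-1/\gamma,-1)$ of a main branch. By (16) and continuity, $T_\nu>\bar t$ on $(-\infty,\lambda_-)$.

Take $t_1\in(\bar t,0)$ and $y_1=(1-pt_1)/(1+\gamma t_1)\ge1$, so that $z_1=F_p(t_1)<\lambda_-$. Then $G(z_1)\ge t_1y_1$. This follows from (16) if $z_1>0$, from its reverse if $z_1<0$, and by continuity if $z_1=0$.

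Choose $t_1$ so that $t$ is slightly below $\bar t$. Then $\omega>0$ by (11), and (14) with $U_1=0$ gives $y\le(1-pt)/(1+\gamma t)$. Hence
$$\lambda_-\ge\psi(\omega)\ge\omega(1+\gamma t)\ge F_p(t)>\lambda_- ,$$
again a contradiction. ∎

## Appendix C. Extreme Eigenvalues at Linear Width

In this appendix $n/m\to\gamma\in(0,1)$. The notation $\tilde O$ hides powers of $\log m$, and $o_P(1)$ denotes a quantity tending to zero in probability.

### C.1 Sample second moments

In the next two lemmas $g\in\mathbb R^n$ is a function of a standard Gaussian vector and $\Sigma=\mathbb Egg^\top$. The matrix $\hat K$ is the average of $m$ independent copies of $gg^\top$.

**Lemma 10 (Barrier lemma).** Fix $A\ge1$. Suppose that $g$ is $(\log m)^A$-Lipschitz and $\Sigma\succeq I/A$. Let $\omega>0$ be such that
$$\tau=1+\tfrac1m\operatorname{tr}\Sigma(\omega I-\Sigma)^{-1}\in[1/A,A].$$
Then, with probability $1-O(m^{-1/2})$:

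- if $\omega>\lambda_{\max}(\Sigma)$, then $\hat K\preceq\omega\tau I+Cm^{-1/8}\Sigma$;
- if $\omega<\lambda_{\min}(\Sigma)$, then $\hat K\succeq\omega\tau I-Cm^{-1/8}\Sigma$.

*Proof.* Let $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. Put $\eta=m^{-1/8}$ and $f_r=\Sigma^{-1/2}g^{(r)}$, so that $\mathbb Ef_rf_r^\top=I$. Start with
$$M=\varsigma m\tau(\omega\Sigma^{-1}-I)\succ0 .$$
Its potential $\phi=\operatorname{tr}M^{-1}$ satisfies $1-\varsigma\phi=1/\tau$. For $r=1,\dots,m$ we perform the following two operations. Each keeps $M\succ0$ and does not increase $\operatorname{tr}M^{-1}$.

*Regularize.* If $\|M^{-1}\|>m^{-1/3}$, add $m^{1/3}I$ to $M$. This lowers the potential by at least $m^{-1/3}/2$. So it happens $O(m^{1/3})$ times in all, and contributes a total shift $O(m^{2/3})I$. Afterwards $R=M^{-1}$ satisfies $\|R\|\le m^{-1/3}$ and $\operatorname{tr}R\le\phi$.

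*Insert a sample.* Write $f=f_r$ and $k_r=f^\top R^2f/\operatorname{tr}R^2$. For $Q\succeq0$, the variable $\|Q^{1/2}f\|$ has mean at most $\sqrt{\operatorname{tr}Q}$ and Lipschitz constant $\tilde O(\|Q\|^{1/2})$. Taking $Q=R$ and $Q=R^2$ shows that, except with conditional probability $m^{-2}$,
$$f^\top Rf\le\phi+\eta,\qquad k_r=\tilde O(1).\tag{17}$$
If (17) fails, stop and set all later $k_r$ to $1$. Otherwise let $\Delta_r=(1+\varsigma C_1\eta)\tau k_r$, and replace $M$ by $M+\varsigma(\Delta_rI-ff^\top)$.

We check this step. Since $\Delta_r\|R\|\le\eta$ for large $m$, the matrix $R_1=(M+\varsigma\Delta_rI)^{-1}$ commutes with $R$ and satisfies $(1-\eta)R\preceq R_1\preceq(1+2\eta)R$. When $\varsigma=1$, we have $1-f^\top R_1f\ge1/\tau-\eta>0$, so the new matrix is positive definite. When $\varsigma=-1$, this is immediate.

By the Sherman–Morrison formula, the potential changes by
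$$\varsigma\Big(\frac{f^\top R_1^2f}{1-\varsigma f^\top R_1f}-\Delta_r\operatorname{tr}RR_1\Big).$$
By (17), the fraction is at most $(1+C\eta)\tau k_r\operatorname{tr}R^2$ when $\varsigma=1$, and at least $(1-C\eta)\tau k_r\operatorname{tr}R^2$ when $\varsigma=-1$. Also $\operatorname{tr}RR_1=(1+O(\eta))\operatorname{tr}R^2$. So the change is nonpositive if $C_1$ is a large constant.

The variables $k_r-1$ are martingale differences with variance $\tilde O(1)$. By Chebyshev's inequality, $\sum_r\Delta_r=m\tau+O(\eta m)$ with probability $1-O(m^{-1/2})$. Positivity of the final matrix then gives
$$\varsigma\Big(m\tau\omega\Sigma^{-1}-\sum_rf_rf_r^\top\Big)+C\eta mI\succ0 .$$
Multiply on both sides by $\Sigma^{1/2}/\sqrt m$. ∎

The next lemma is a moment form of the standard deterministic equivalent for sample covariance matrices.

**Lemma 11.** Suppose that $g$ is $O(1)$-Lipschitz and $\|\Sigma\|=O(1)$. Let $\hat\nu_j=\frac1n\mathbb E\operatorname{tr}\hat K^j$. For fixed $k\ge1$, we have $\operatorname{Var}(x^\top\hat K^kx)=O(1/m)$ uniformly over unit vectors $x$, and
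$$\Big\|\mathbb E\hat K^k-\Sigma\Big(\mathbb E\hat K^{k-1}+\gamma\sum_{j=1}^{k-1}\hat\nu_j\,\mathbb E\hat K^{k-1-j}\Big)\Big\|\to0 .$$

*Proof.* Let $X$ have rows $g^{(r)\top}/\sqrt m$, so that $\hat K=X^\top X$. Since $\|\mathbb Eg\|^2\le\|\Sigma\|$, the vector $g$ is $O(1)$-subgaussian. A net argument then shows that $\|X\|$ has bounded moments of every order.

As a function of the underlying Gaussians, $X$ is $O(m^{-1/2})$-Lipschitz in Frobenius norm. The Poincaré inequality therefore gives variance $O(1/m)$ for $x^\top\hat K^kx$. Writing $g=g^{(1)}$, it gives the same bound for
$$S_j=\tfrac1mg^\top\hat K^{j-1}g=((XX^\top)^j)_{11},$$
whose mean is $\frac nm\hat\nu_j$ by symmetry.

Let $K_-=\hat K-gg^\top/m$. Telescoping gives
$$\hat K^p=K_-^p+\frac1m\sum_{j=1}^p\hat K^{j-1}gg^\top K_-^{p-j}.\tag{18}$$
For unit vectors $x,y$, exchangeability and (18) yield
$$\mathbb E\,x^\top\hat K^ky=\mathbb E\,(x^\top g)\Big(g^\top K_-^{k-1}y+\sum_{j=1}^{k-1}S_j\,g^\top K_-^{k-1-j}y\Big).$$
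Since $g$ is independent of $K_-$, the variables $x^\top g$ and $g^\top K_-^py$ have bounded moments. We may thus replace each $S_j$ by its mean at a cost $O(m^{-1/2})$, and then average over $g$. Finally, (18) gives $\|\mathbb E\hat K^p-\mathbb EK_-^p\|=O(m^{-1/2})$. ∎

### C.2 The quadratic term

Return to the notation of A.1, and let $u=(1,\dots,1)^\top/\sqrt n$.

**Lemma 12.** Suppose that $\|K-I\|_{\max}\le(\log m)/\sqrt m$. With probability $1-\tilde O(m^{-1/4})$,
$$\Big\|E'^{\odot2}-\beta^2E^{\odot2}-\frac nm uu^\top\Big\|\le2m^{-1/16}\qquad\text{and}\qquad\sum_iN_{ii}^2\le C .$$

*Proof.* By (3) and (4), outside probability $1/m$ we have $N_{ij}=\tilde O(m^{-1/2})$ for all $i,j$, and $E'_{ij}=\beta E_{ij}+N_{ij}+\tilde O(1/m)$ for $i\ne j$. So the matrix in the statement is within $\tilde O(m^{-1/2})$ in norm of the matrix $M$ given by
$$M_{ii}=0,\qquad M_{ij}=2\beta E_{ij}N_{ij}+N_{ij}^2-1/m .$$

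We estimate $\mathbb E\operatorname{tr}M^4$. Each entry of $M$ is $\tilde O(1/m)$ in $L^4$, so the terms with a repeated index contribute $\tilde O(1/m)$.

Let $i,j,k,l$ be distinct. Their pre-activations can be coupled to independent standard normals with error $\tilde O(m^{-1/2})$ in every fixed $L^p$. Since $\sigma$ is Lipschitz and normalized, the covariance of $(g_ig_j,g_jg_k,g_kg_l,g_lg_i)$ is $I+\tilde O(m^{-1/2})$.

The centered vector $\sqrt m(N_{ij},N_{jk},N_{kl},N_{li})$ has this covariance, and its cumulants of orders three to eight are $O(m^{-1/2})$. Its moments up to order eight thus agree with those of independent standard normals, up to $\tilde O(m^{-1/2})$. For such normals, the product $M_{ij}M_{jk}M_{kl}M_{li}$ would have mean zero. Its actual mean is therefore $\tilde O(m^{-9/2})$.

Hence $\mathbb E\operatorname{tr}M^4=\tilde O(m^{-1/2})$, and Markov's inequality gives the first claim.

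The same comparison, applied to $(g_i^2,g_j^2)$, gives $\operatorname{Cov}(N_{ii}^2,N_{jj}^2)=\tilde O(m^{-5/2})$ for $i\ne j$. So $\sum_iN_{ii}^2$ has mean $O(1)$ and variance $\tilde O(m^{-1/2})$, which gives the second claim. ∎

### C.3 Proof of Theorem 2

Write $\Sigma_l,E_l,w_l$ for the quantities determined by $K_l$. Each lemma below is applied conditionally on $K_l$, on an event of probability tending to one where its hypotheses hold.

**Step 1: the form of the last layers.** Take $\chi_1=\chi^{1/(1+\epsilon)}$ and $J=\lceil\sqrt{\log m}\,\rceil$. For $L-3J\le l\le L$ and large $n$,
$$n\beta^{l-L_0}\le n^{-\epsilon}\beta^{-3J}\le1.$$
Apply Theorem 1 with $t=\log(2m)$ at each of these depths. With probability tending to one, all of them satisfy
$$\|K_l-I\|_{\max}\le(\log m)/\sqrt m,\qquad\|K_l\|\le\log^3m .$$
Any fixed contraction factor, applied $J$ times, reduces a power of $\log m$ to $o(1)$.

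Iterating Lemma 12 therefore gives $\|E_l^{\odot2}-s\,uu^\top\|=o(1)$ for $l\ge L-2J$.

In the plain network, the vector $q$ of diagonal entries satisfies $\|q'-\mathbf 1\|\le\alpha\|q-\mathbf 1\|+C$, by the same lemma. So $\|w_l\|\le C$ for $l\ge L-2J$. If $a_2=0$, then $a_0(q_i)=O((q_i-1)^2)$, and $\|w_l\|=o(1)$. In the projected network $w_l=0$.

Lemma 7 now gives, uniformly for $L-2J\le l<L$ and with probability tending to one,
$$\Sigma_l=\mu S+\beta K_l+w_lw_l^\top+o(1),\qquad S=I+\theta uu^\top,\qquad\theta=\frac{a_2^2s}{\mu}\le s.\tag{19}$$

**Step 2: a bounded norm.** By (19), we have $\Sigma_l\succeq\mu I/2$ and $\|\Sigma_l\|\le\beta\|K_l\|+C$. Also $\operatorname{tr}\Sigma_l\le2m$, and $g$ is $C\sqrt{\|K_l\|}$-Lipschitz.

Fix $\eta>0$ with $(1+2\eta)\beta<1$, and take $\omega=(1+\eta)\|\Sigma_l\|$ in Lemma 10. Then $1\le\tau\le1+2/(\eta\|\Sigma_l\|)$. Projection changes norms by a factor $1+o(1)$, so
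$$\|K_{l+1}\|\le(1+2\eta)\beta\|K_l\|+C .$$
Hence $\|K_l\|\le C$ for all $L-J\le l\le L$, with probability tending to one.

From now on $l=L-j$ with $j$ fixed but arbitrary. Put $\tilde K_l=S^{-1/2}K_lS^{-1/2}$. Up to $o_P(1)$ in norm, $\tilde K_{l+1}$ is the sample second moment of $S^{-1/2}g$. The corresponding population matrix is
$$\tilde\Sigma_l=\mu I+\beta\tilde K_l+\tilde w_l\tilde w_l^\top+o_P(1),\qquad\tilde w_l=S^{-1/2}w_l.\tag{20}$$

**Step 3: the spectral distribution.** We show by induction on $k$ that
$$d_l=\tfrac1n\operatorname{tr}\tilde K_l^k-\nu_k=o_P(1)\quad\text{for every fixed }j.$$
By the induction hypothesis, Lemma 11, (9) and (20),
$$\tfrac1n\operatorname{tr}\tilde K_{l+1}^k=\tfrac1n\operatorname{tr}P_k(\mu I+\beta\tilde K_l)+o_P(1).$$
The rank-one term in (20) changes normalized traces only by $O(1/n)$.

Since $P_k$ is monic and $\nu_k=\int P_k\,d\pi$, we get $d_{l+1}=\beta^kd_l+o_P(1)$. The $d_l$ are bounded by a constant independent of $j$. Iterating an arbitrarily large fixed number of times gives $d_l=o_P(1)$.

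So the spectral distributions of $\tilde K_l$ and $\tilde\Sigma_l$ tend to $\nu$ and $\pi$. That of $K_L$ also tends to $\nu$, since $K_L-\tilde K_L$ has rank at most two. In particular,
$$\lambda_{\min}(K_L)\le\lambda_-+o_P(1),\qquad\lambda_{\max}(K_L)\ge\lambda_+-o_P(1).\tag{21}$$

Under the hypotheses of part 2, $\tilde w_l=o_P(1)$. The same induction, with $u^\top(\cdot)u$ in place of the normalized trace, then gives
$$u^\top\tilde K_L^ku\to\nu_k\quad\text{in probability, for every }k.\tag{22}$$

**Step 4: the lower edge.** Let $y_l=(\lambda_--\lambda_{\min}(\tilde K_l))_+\le\lambda_-$. Fix $0<\eta<\mu\lambda_-/2$. By Fact 8, there is $\omega_0\in(0,\mu+\beta\lambda_-)$ with $\psi(\omega_0)\ge\lambda_--\eta$.

Put $\omega=\omega_0-\beta y_l$. Since $\omega_0\ge\psi(\omega_0)$, we have $\omega\ge\mu\lambda_-/2$. By (20), $\omega$ lies at least a fixed distance below both the spectrum of $\tilde\Sigma_l$ and the support of $\pi$. So Step 3 and (8) give, in the notation of Lemma 10,
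$$\omega\tau=\psi(\omega)+o_P(1)\ge\lambda_--\eta-\beta y_l-o_P(1).$$
In particular, $\tau\le1$ is bounded away from zero. Lemma 10 yields
$$y_{l+1}\le\beta y_l+\eta+o_P(1).$$

Iterating $j$ times gives $y_L\le\beta^j\lambda_-+\eta/\mu+o_P(1)$. As $j$ and $\eta$ are arbitrary, $y_L=o_P(1)$.

Since $S\succeq I$, we have $\lambda_{\min}(K_L)\ge\lambda_{\min}(\tilde K_L)$. Together with (21) and Step 2, this proves part 1.

**Step 5: the upper edge.** Assume the hypotheses of part 2, so that $\tilde w_l=o_P(1)$. Now let $y_l=(\lambda_{\max}(\tilde K_l)-\lambda_+)_+\le C$.

For $\eta>0$, choose $\omega_0>\mu+\beta\lambda_+$ with $\psi(\omega_0)\le\lambda_++\eta$. The point $\omega=\omega_0+\beta y_l$ lies at least a fixed distance above both the spectrum of $\tilde\Sigma_l$ and the support of $\pi$. As before, Step 3, (8) and Lemma 10 give $y_{l+1}\le\beta y_l+\eta+o_P(1)$. Hence $\lambda_{\max}(\tilde K_L)\le\lambda_++o_P(1)$.

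It remains to undo the conjugation by $S$. Fix $z>\lambda_+$. We have $K_L\prec zI$ if and only if
$$zI-\tilde K_L-\frac{z\theta}{1+\theta}\,uu^\top\succ0 .$$
With probability tending to one, $zI-\tilde K_L\succ0$. The condition is then equivalent to
$$\frac{z\theta}{1+\theta}\,u^\top(zI-\tilde K_L)^{-1}u<1.$$
By (22), the left side tends in probability to $\frac{\theta}{1+\theta}(1+T_\nu(z))$. This limit is below one, because $\theta T_\nu(z)\le sT_\nu(z)<1$ by (19) and Lemma 9.

So $\lambda_{\max}(K_L)<z$ with probability tending to one. Together with (21), this proves part 2. ∎
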